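# Stable Rank Decisions for General Systems of Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $m\times n$ matrix, $m\ge n$, and let $0<\eta\le\rho$. We construct a randomized rule that replaces $A$ by a projected model, keeping its singular components above $\rho+\eta$ and discarding those below $\rho$. When the same seed is used for $A$ and $A+\Delta A$, the minimal least squares solution for any fixed $b$ changes on average by at most $C\sqrt{\log 2n}\,\|\Delta A\|_2\|b\|/(\rho\eta)$. No spectral gap or rank condition is assumed. The factor $\sqrt{\log 2n}$ is optimal in order among such rules, and those that keep or drop whole singular components lose at least a multiple of $\sqrt n$.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix, $m\ge n$, and $b$ an $m$-vector. When the columns of $A$ are nearly dependent, the minimal least squares solution $A^+b$ cannot be trusted, and one must first decide which part of $A$ to keep.

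Pereyra [13] posed this decision as a problem in its own right: replace $A$ by a projected model $\tilde A=BB^+A$, altering it as little as possible, so that the answers depend smoothly on the data. His bounds concern perturbations that preserve the rank of the chosen model. They do not cover the decision itself, which may change when $A$ does. Here we determine how stable the whole procedure can be, decision included.

DEFINITION. Let $0<\eta\le\rho$. A *truncation* of $A$ is a matrix $\tilde A=BB^+A$ such that the range $\mathscr R(B)$ contains the left singular vectors of $A$ with singular value $\sigma\ge\rho+\eta$, and lies in the span of those with $\sigma>\rho$. A *rule* assigns a truncation to every $A$, as a measurable function of $A$ and a random seed. The rule is *$L$-stable* if, for all $A$, $A'$ and $b$,

$$\mathbb E\,\|\tilde A'^{+}b-\tilde A^+b\|\le L\,\frac{\|A'-A\|\,\|b\|}{\rho\,\eta}.\tag{1.1}$$

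The norms are Euclidean and spectral, and the same seed is used for both matrices. The rule does not see $b$, and $A,A',b$ do not depend on the seed. Three facts are immediate.

(a) Every truncation satisfies $\|\tilde A^+\|\le1/\rho$ and $\|A-\tilde A\|\le\rho+\eta$. If $A$ has no singular value in $(\rho,\rho+\eta)$, its only truncation is the truncated singular value decomposition (SVD).

(b) Randomness is indispensable. Along $A=tI$, $\rho\le t\le\rho+\eta$, the projector $\tilde A^+A$ changes rank, so a deterministic rule is discontinuous.

(c) The end points of the same path show that $L\ge1/2$.

PROBLEM. Find the least $L$ for which an $L$-stable rule exists.

THEOREM. *There are absolute constants $c,C>0$ such that, for real matrices with $m\ge n\ge1$ and for $0<\eta\le\rho$:*

*(i) some rule is $C\sqrt{\log 2n}$-stable;*

*(ii) every $L$-stable rule has $L\ge c\sqrt{\log2n}$;*

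*(iii) if $\mathscr R(B)$ is always spanned by singular vectors of $A$, then $L\ge c\sqrt n$.*

Thus no random choice of threshold brings the truncated SVD near the optimum. A better rule exists, and its loss is of order exactly $\sqrt{\log n}$.

The columns of our $B$ are combinations of the columns of $A$, whereas [13] asks for a subset of them. The estimate concerns the first moment. Its constant is large, and we do not offer the construction as a practical algorithm.

The proof starts from a smooth spectral filter, which is stable but has fractional eigenvalues. We move its fractional part into a few auxiliary coordinates and round it there, using a square root of a random unitary matrix. We then fold these coordinates back, in random directions, into a well populated part of the spectrum. A fixed $b$ has only a small component in those directions.

The perturbation bounds of Wedin [16] require equal ranks. Those for truncated solutions, such as Hansen's [9] and Zeng's [17], require a singular value gap. The gap-free results of Drineas and Ipsen [6] control the approximation error, and the gap-free Wedin lemma of Allen-Zhu and Li [1] compares subspaces taken at two different thresholds. Neither bounds the change in the solution. Smooth filters such as Tikhonov's are stable, but make no rank decision. Averaging over a threshold, as in Connes [5], gives estimates of Hölder exponent $1/2$.

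Several ideas are borrowed. Lipschitz continuity with a shared seed is studied for graph algorithms by Kumabe and Yoshida [11]. Lemma 3.1 uses the correlated sampling of Kleinberg and Tardos [10]. Mangoubi and Vishnoi [12] use eigenvalue repulsion to control eigenspaces. Section 4 is modelled on the exponential map of $K$-theory [3] and on Chaperon's generating functions [4]. Part (ii) is related to the logarithmic lower bound for soft maxima of Epasto et al. [8].

## 2. Notation and Definitions

The letters $c,C$ denote positive constants, and $\|\cdot\|_F$ is the Frobenius norm. Until §6 we work with a real symmetric $n\times n$ matrix $H$.

(a) $\nu(I)$ is the number of eigenvalues of $H$ in the interval $I$.

(b) A *cut* of $H$ is an orthogonal projector $P$ that fixes the eigenvectors with eigenvalue $\lambda\ge6$ and annihilates those with $\lambda\le-6$. A *random cut* $P(H)$ is a cut depending measurably on $H$ and a seed. It *has constant $L$* if, for all $H,H',b$,
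$$\mathbb E\|(P(H')-P(H))b\|\le L\|H'-H\|\,\|b\|.$$

(c) A dot denotes differentiation in $\tau$ along a segment $H+\tau E$ with $\|E\|=1$.

We use the following standard facts.

(d) If $f'(x)=\int e^{i\xi x}k(\xi)\,d\xi$ with $k$ integrable, then
$$f(H)^{\displaystyle\cdot}=\int k(\xi)\int_0^1e^{i\xi rH}Ee^{i\xi(1-r)H}\,dr\,d\xi .$$
Hence, by the triangle inequality and by Plancherel's theorem,
$$\|f(H)^{\displaystyle\cdot}\|\le\|k\|_{L^1},\qquad \int\|f(H-t)^{\displaystyle\cdot}\,b\|^2dt\le\|f'\|_{L^2}^2\|b\|^2.\tag{2.1}$$
Replacing $f(x)$ by $f(x/w)$ multiplies both right sides by $1/w$.

(e) If $M$ is fixed and $G$ is a standard Gaussian matrix with $k$ columns, then
$$\mathbb E\big\|G^TM^TMG-\|M\|_F^2I\big\|\le C\big(\sqrt k\,\|M\|\,\|M\|_F+k\|M\|^2\big).\tag{2.2}$$
This is Bernstein's inequality combined with a net on the sphere [15, Chapters 2 and 4]. It implies $(\mathbb E\|MG\|^2)^{1/2}\le C(\|M\|_F+\sqrt k\|M\|)$. For $k=1$ we also have $\mathbb E\|MG\|\ge\sqrt{2/\pi}\,\|M\|_F$.

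(f) A symmetric unitary matrix can be written $We^{2i\Theta}W^T$, with $W$ real orthogonal and $\Theta=\operatorname{diag}(\theta_j)$ real. If $g$ is Haar unitary, the angles of $gg^T$ have joint density proportional to $\prod_{i<j}|\sin(\theta_j-\theta_i)|$ [7].

(g) Marginals of log-concave functions are log-concave [14]. If $X\ge0$ has a log-concave density, then $(\mathbb EX^r/\Gamma(r+1))^{1/r}$ is nonincreasing in $r>0$ [2]. In particular $\mathbb EX^3\le6(\mathbb EX)^3$ and $\exp(\mathbb E\log X)\ge c\,\mathbb EX$.

## 3. Three Auxiliary Estimates

Our construction is a random trial that may fail, so we repeat it until a trial is accepted. The first lemma bounds the cost of switching trials as the matrix moves.

LEMMA 3.1. *Let $s(\tau),d(\tau)\in[0,1]$ be random continuous functions on $[0,\tau_0]$. Let $y(\tau)$ be a random vector, defined where $s>0$, with $\|y\|\le d$. Suppose that $s$ and $y$ are almost surely locally Lipschitz on $\{s>0\}$, and count their derivatives as zero elsewhere. Suppose also that $\mathbb Es\ge s_*>0$ and $\int\mathbb E|\dot s|\,d\tau<\infty$.*

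*Take independent copies $(s_k,y_k)$ and independent uniform numbers $\xi_k\in[0,1]$. Put $y^*(\tau)=y_k(\tau)$ for the first $k$ with $\xi_k<s_k(\tau)$. Then, with $\bar d=\mathbb E(sd)/\mathbb Es$,*
$$\mathbb E\|y^*(\tau_0)-y^*(0)\|\le\frac1{s_*}\int_0^{\tau_0}\mathbb E\big[\|\dot y\|+|\dot s|(3d+\bar d)\big]\,d\tau.$$

*Proof.* Compare two values of $\tau$, marking the second by a prime, and consider the first trial accepted at either. If it is accepted at only one, the output at the other comes from later, independent trials. Therefore
$$s_*\,\mathbb E\|y^*-y^{*\prime}\|\le\mathbb E\big[\min(s,s')\|y-y'\|+|s-s'|\{\max(d,d')+\max(\bar d,\bar d')\}\big].$$
Moreover $\min(s,s')\|y-y'\|\le\|sy-s'y'\|+|s-s'|\max(d,d')$.

The functions $s$ and $sy$, the latter extended by zero, are continuous. Their increments are bounded by the integrals of $|\dot s|$ and $\|\dot y\|+|\dot s|d$, respectively. Sum over a partition of $[0,\tau_0]$ and let its mesh tend to zero, using dominated convergence. ∎

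Next we copy part of the spectrum isometrically into a fixed space $\mathbb R^N$.

LEMMA 3.2. *Let $\chi(\tau)$ be a smooth family of symmetric matrices with $0\le\chi\le I$, and put $D=\chi^4$. Let $G$ be a fixed $N\times n$ matrix with $\|z\|/2\le\|Gz\|\le2\|z\|$ for $z\in\mathscr R(\chi(\tau))$. Then*
$$J=\big((GDG^T)^+\big)^{1/2}GD$$
*satisfies $J^TJ=D$, is locally Lipschitz, and has $\|\dot J\|\le C(\|\dot\chi\|+\|G\dot\chi\|)$.*

*Proof.* The first identity holds because $G$ is injective on $\mathscr R(D)$. Put $R=(GDG^T+r^2)^{-1}$ and $S=I-G^TRGD$. Then
$$J=\frac2\pi\int_0^\infty RGD\,dr,\qquad (RGD)^{\displaystyle\cdot}=RG\dot DS=\sum_{j=0}^3RG\chi^j\dot\chi\,\chi^{3-j}S.$$
Let $\Pi$ project on $\mathscr R(D)$. We have $\|RG\Pi\|\le2r^{-2}$ and $\|RGD\|\le2\|GDG^TR\|\le2$. Hence $\|\Pi S\|\le5$. Since $GDS=r^2RGD$, also $\|DS\|\le4r^2$.

Hölder's inequality $\|\chi^jz\|\le\|\Pi z\|^{1-j/4}\|Dz\|^{j/4}$ now gives, for $1\le j\le3$,
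$$\|RG\chi^j\|\le2r^{-2}\min(1,r^{j/2}),\qquad\|\chi^jS\|\le5\min(1,r^{j/2}).$$
For the two end terms use $\|RG\dot\chi\|\le r^{-2}\|G\dot\chi\|$ and $\|\dot\chi S\|\le\|\dot\chi\|+2\|G\dot\chi\|$. Each of the four terms is thus at most $C(\|\dot\chi\|+\|G\dot\chi\|)\min(r^{-2},r^{-1/2})$, which is integrable in $r$. ∎

The third lemma supplies the square root. Let $N\ge3$. Let $U(\tau)$ be a locally Lipschitz family of symmetric unitary $N\times N$ matrices, defined on a relatively open subset of an interval. Suppose that $\det U=e^{2i\mu}$ with $\mu$ real and continuous.

Take $g$ Haar unitary and, independently, $\ell$ uniform on $\{0,\dots,N-1\}$. Define $\vartheta\in[0,\pi)$ by $e^{2i\vartheta}=(\det g)^2$. Write $gUg^T=We^{2i\Theta}W^T$ with
$$\theta_1\le\dots\le\theta_N\le\theta_1+\pi,\qquad\sum\theta_j=\mu+\vartheta+\pi\ell.\tag{3.1}$$
These conditions determine the angles, because a cyclic shift of the list changes its sum by $\pi$. Put $Z=We^{i\Theta}W^T$.

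LEMMA 3.3. *Almost surely the $\theta_j$ and $Z$ are well defined and locally Lipschitz, with $|\dot\theta_j|\le\|\dot U\|$. For each $\tau$, the angle $\theta_1$ is uniform modulo $\pi$. Wherever $\dot U$ exists,*
$$\mathbb E\|\dot Z\|_F\le C\sqrt{N\log N}\,\|\dot U\|.$$

*Proof.* Fix $\tau$ and write $U=\kappa\kappa^T$ with $\kappa$ unitary. By §2(f), the vector (3.1) has density proportional to $\prod_{i<j}\sin(\theta_j-\theta_i)$ on the region $\mu\le\sum\theta_j<\mu+N\pi$. Hence $\theta_1$ is uniform modulo $\pi$. The gaps $\delta_j=\theta_{j+1}-\theta_j$, where $\theta_{N+1}=\theta_1+\pi$, have a cyclically invariant law and mean $\pi/N$.

For fixed $N$, some gap is below $\epsilon$ with probability $O(\epsilon^2)$. A collision of eigenvalues on a compact interval forces this event at one of $O(1/\epsilon)$ grid points. So almost surely there are no collisions. The statements on regularity and on $\dot\theta_j$ then follow from the perturbation theory of simple eigenvalues.

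We next show that
$$\mathbb E\,\delta_1^{-1}\le CN,\qquad\mathbb E(\delta_1\delta_2)^{-1}\le CN^2.\tag{3.2}$$
Both $\sin x$ and $(\sin x)/x$ are log-concave on $(0,\pi)$. The density of $(\delta_1,\delta_2)$ is therefore $a\,\delta_1\delta_2\,h(\delta_1,\delta_2)$, where $a$ is a constant and $h$ is a log-concave probability density. Let $m_1,m_2$ be the means under $h$. By §2(g) and the inequalities of Jensen and Hölder,
$$1=a\,\mathbb E_h(\delta_1\delta_2)\ge c\,am_1m_2,\qquad\frac\pi N=a\,\mathbb E_h(\delta_1^2\delta_2)\le6am_1^2m_2\le Cm_1.$$
Likewise $m_2\ge c/N$. The two expectations in (3.2) equal $am_2$ and $a$, so (3.2) follows.

If $\Delta$ is a sum of $k\ge2$ consecutive gaps, group them in pairs and use the convexity of $x^{-2}$. This gives
$$\mathbb E\Delta^{-2}\le CN^2/k^2.\tag{3.3}$$

Differentiating $Z^2=gUg^T$ yields
$$(W^T\dot ZW)_{ij}=\frac{(W^Tg\dot Ug^TW)_{ij}}{e^{i\theta_i}+e^{i\theta_j}}.$$
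Now $g\kappa=We^{i\Theta}O$ with $O$ real orthogonal. Hence the numerators have the same moduli as the entries of $O\kappa^{-1}\dot U\kappa^{-T}O^T$.

Replace $g$ by $g\kappa O'\kappa^{-1}$, with $O'$ an independent Haar orthogonal matrix. This preserves the law of $g$, leaves $W$ and $\Theta$ unchanged, and replaces $O$ by $OO'$. So, given the angles, each off-diagonal numerator has mean square at most $\|\dot U\|^2/(N-1)$. Consequently
$$\mathbb E\big[\|\dot Z\|_F^2\mid\Theta\big]\le C\|\dot U\|^2\Big(N+\frac1N\sum_{i<j}(\theta_i+\pi-\theta_j)^{-2}\Big).$$
For $1\le k<N$, exactly $k$ of the numbers $\theta_i+\pi-\theta_j$ are sums of $k$ consecutive gaps. Take square roots and separate the term $k=1$, which is controlled by (3.2). By (3.3), the other terms in the parentheses have total expectation at most $CN\log N$. ∎

## 4. Construction of a Cut. The Case of a Reservoir

Fix disjoint open intervals $I_2,I_3\subset(-6,6)$, with $I_2$ to the left of $I_3$, and a compact interval $I_1\subset I_2$. We cut the spectrum in $I_3$ and use the eigenvectors in $I_2$ as a reservoir of spare directions.

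Let $0<w\le1$, let $p\ge2$ be an integer, and let $\beta\ge p$. Denote by $\Omega$ the set of $H$ satisfying
$$w^2\nu(I_1)\ge K\big(1+\nu(I_3)\big),\qquad p\left(\frac{\nu(I_2)}{\nu(I_1)}\right)^{1/2p}\le\beta.\tag{4.1}$$
Here $K\ge64$ is an absolute integer, fixed below. The other constants of this section may depend on the three intervals, but on nothing else.

Choose smooth functions $\psi,\chi,\chi_1$ with values in $[0,1]$ as follows.

- $\psi$ is supported in $I_2$ and equals $1$ on $I_1$.
- $\chi$ is supported in $I_3$ and equals $1$ on its middle third.
- $\chi_1$ is supported in $I_3$ and equals $1$ on the support of $\chi$.

Put $l_0=|I_3|/9$, and let $t$ be uniform on the middle ninth of $I_3$. Let $\varphi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\pi$ on $[l_0,\infty)$. Define
$$\alpha(\lambda)=\varphi_0\Big(\frac{\lambda-t}w\Big),\qquad\varphi(\lambda)=\varphi_0\Big(\frac{\lambda-t}w+l_0\Big),\qquad\omega=\arg(\cos\varphi+i\sin^2\varphi)\in[0,\pi].$$
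In matrix formulas these functions are evaluated at $H$. Put $V=\|\psi^p\|_F^2\ge\nu(I_1)$.

**The trial.** Draw $N$ uniformly from the $n_0$ powers of two not exceeding $n$. Then draw independently:

- an $N\times n$ matrix $G$ with independent $\mathcal N(0,1/N)$ entries;
- a standard Gaussian $n\times4N$ matrix $G'$;
- a pair $(g,\ell)$ as in Lemma 3.3.

Put $X=V^{-1/2}\psi^pG'$. Let $\zeta$ be the piecewise linear function that vanishes outside $(0,3)$, equals $1$ on $[1,2]$, and is linear in between. The score of the trial is $s=s_0s_1s_2s_3$, where
$$s_0=\zeta\Big(\log_2\frac{\sqrt K\,N}{w^2V}\Big),\quad s_1=\zeta\big(1+4\|\chi_1(G^TG-I)\chi_1\|\big),\quad s_2=\zeta\big(1+4\|X^TX-I\|\big).$$
The factor $s_3$ is defined in Step 2, and $s=0$ whenever $s_0s_1=0$. If $s_0>0$, then
$$\sqrt K\big(1+\nu(I_3)\big)\le N\le8w^2V/\sqrt K\le w^2V.\tag{4.2}$$
For such $N$, the norms in $s_1$ and $s_2$ have expectation at most $CK^{-1/4}$ by (2.2), with $C$ absolute. Fix $K$ so that $s_1=1$ and $s_2=1$ each have probability at least $1/2$.

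**Step 1: moving the fractional part.** Suppose $s_0s_1>0$, and take $J$ from Lemma 3.2. On $\mathbb R^n\oplus\mathbb R^N$ define
$$\hat H=\begin{pmatrix}-\cos\alpha&(\sin\alpha)J^T\\J\sin\alpha&-I+J(\cos\alpha-\cos\varphi)J^T\end{pmatrix},\qquad\Psi=\begin{pmatrix}0\\J(\sin\varphi)J^T\end{pmatrix}.$$
Let $e$ run through orthonormal eigenvectors of $H$ with $|\lambda-t|\le wl_0$. Their images $Je$ are orthonormal. On the plane spanned by $e$ and $Je$, the matrix $\hat H$ equals
$$\begin{pmatrix}-\cos\alpha&\sin\alpha\\\sin\alpha&\cos\alpha\end{pmatrix}\ \text{ if }\lambda\ge t,\qquad\begin{pmatrix}-1&0\\0&-\cos\varphi\end{pmatrix}\ \text{ if }\lambda\le t.$$
On the complement of these planes, $\hat H^2=I$ and $\Psi^T=0$. Hence
$$\hat H^2+\Psi\Psi^T=I.\tag{4.3}$$

**Step 2: opening a gap.** The matrix $U=I+J(e^{2i\omega}-I)J^T$ is symmetric and unitary, with determinant $e^{2i\operatorname{tr}\omega}$. Define $\Theta$ and $W$ by (3.1), with $\mu=\operatorname{tr}\omega$. Subtract a common multiple of $\pi$ from the angles so that $\theta_1\in[0,\pi)$, and put
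$$s_3=\zeta(24\theta_1/\pi),\qquad Y=W(\cos\Theta)W^T.$$
Where $s_3>0$, all angles lie in $(0,9\pi/8)$, and $Y=\pm\operatorname{Re}Z$ with a locally constant sign.

By §2(f) applied to $gg^T$, we can write $g=O_1e^{i\Lambda}O_2$, with $O_1,O_2$ real orthogonal and $\Lambda$ diagonal with entries in $[\pi/2,3\pi/2]$. Put $g_1=e^{i\Lambda/2}O_2$ and $g_2=O_1e^{i\Lambda/2}$. Write $g_j=A_j-iB_j$ with $A_j,B_j$ real, so that $\|B_j^{-1}\|\le\sqrt2$. Unitarity shows that $B_j^{-1}A_j$ and $A_jB_j^{-1}$ are symmetric and that $A_jB_j^{-1}A_j+B_j=B_j^{-T}$.

Define a symmetric matrix of order $n+4N$ by
$$T=\begin{pmatrix}\hat H&\Psi&0&0\\\Psi^T&B_1^{-1}A_1&-B_1^{-1}&0\\0&-B_1^{-T}&A_1B_1^{-1}+B_2^{-1}A_2&-B_2^{-1}\\0&0&-B_2^{-T}&A_2B_2^{-1}+Y\end{pmatrix}.$$

LEMMA 4.1. *If $s>0$, then $\|Tz\|\ge c\|z\|$ for all $z$.*

*Proof.* Let $z=(x,u_0,u_1,u_2)$ and $r=\|Tz\|$. Put
$$v_0=B_1^{-1}(u_1-A_1u_0),\qquad v_1=A_1B_1^{-1}u_1-B_1^{-T}u_0,$$
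$$v_1'=B_2^{-1}(u_2-A_2u_1),\qquad v_2=A_2B_2^{-1}u_2-B_2^{-T}u_1.$$
Then $u_1+iv_1=g_1(u_0+iv_0)$ and $u_2+iv_2=g_2(u_1+iv_1')$, while
$$Tz=(\hat Hx+\Psi u_0,\ \Psi^Tx-v_0,\ v_1-v_1',\ v_2+Yu_2).\tag{4.4}$$
By (4.3), the pair $(x,u_0)$ is within $r$ of a pair $(x_*,u)$ with $\hat Hx_*+\Psi u=0$. Put $v=\Psi^Tx_*$. Again by (4.3), $\|x_*\|^2\le\|u\|^2+\|v\|^2$.

Along a vector $Je$ with $0<\varphi<\pi$, the components of $u,v$ satisfy $v_e\cos\varphi=u_e\sin^2\varphi$. On the complement of these vectors, $v$ vanishes and $U=I$. Thus $u+iv=U(u-iv)$.

It follows that $f=g(u+iv)$ satisfies $f=gUg^T\bar f$, so $f=We^{i\Theta}\xi$ with $\xi$ real. Since $\sin\theta+\cos^2\theta\ge2/5$ on $[0,9\pi/8]$,
$$\|\operatorname{Im}f+Y\operatorname{Re}f\|=\|(\sin\Theta+\cos^2\Theta)\xi\|\ge\tfrac25\|u+iv\|.$$
By (4.4), $\|f-(u_2+iv_2)\|\le Cr$, so the left side is at most $Cr$. Hence $u,v,x_*$, and then $x,u_0,u_1,u_2$, all have norm at most $Cr$. ∎

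**Step 3: folding back.** Let $\hat P$ be the spectral projector of $T$ for its positive eigenvalues. Split it into blocks $P_{ij}$ according to $\mathbb R^n\oplus\mathbb R^{4N}$. With the isometry $\Phi=X(X^TX)^{-1/2}$, put
$$P=(I\ \ \Phi)\,\hat P\,(I\ \ \Phi)^T=P_{11}+\Phi P_{21}+P_{21}^T\Phi^T+\Phi P_{22}\Phi^T.\tag{4.5}$$

LEMMA 4.2. *If $s>0$, then $P$ is a cut of $H$. Moreover $P_{11}=\frac12(I-\cos\alpha)$, and $P_{21}$ is $\frac12J\sin\alpha$ followed by $3N$ zero rows.*

*Proof.* The space $\ker\Psi^T=\ker(I-\hat H^2)$ contains $\mathbb R^n$ and is invariant under $\hat H$. On it $T$ agrees with the involution $\hat H$, so $\hat P=(I+\hat H)/2$ there. This gives $P_{11}$ and $P_{21}$.

Both blocks vanish on $\mathscr R(\Phi)$, because $\alpha=0$ on $I_2$. Hence $\mathscr R(\hat P)\subset\mathscr R(\Phi)^\perp\oplus\mathbb R^{4N}$. On this space $(I\ \ \Phi)$ is isometric, so $P$ is an orthogonal projector. On eigenvectors with $|\lambda|\ge6$, both $\Phi^T$ and $P_{21}$ vanish, and $P=P_{11}$ has the required value. ∎

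The point of Lemma 4.2 is that the rapidly varying matrix $Y$ affects only $P_{22}$. It therefore acts on $b$ only through the small random vector $\Phi^Tb$.

Keeping $t$ fixed, we now repeat the trial as in Lemma 3.1, and let $P(H)$ be the cut from the first accepted trial. On the null event that none is accepted, we take the spectral projector of $H$ for $(0,\infty)$.

THEOREM 4.3. *If the segment from $H$ to $H'$ lies in $\Omega$ and $\|b\|=1$, then*
$$\mathbb E\|(P(H')-P(H))b\|\le C\big(w^{-1/2}+\beta w^{1/2}+\sqrt{\log n}\big)\|H'-H\|.$$

*Proof.* Condition on $t$. Put $h=\|(\sin\alpha)b\|$ and $h_1=\|(\sin\alpha)^{\displaystyle\cdot}b\|$. We apply Lemma 3.1 to
$$y=(P-P_{11})b,\qquad d=\min\big(1,\ h+3\|X^Tb\|\big).$$
The inequality $\|y\|\le d$ follows from (4.5) and $\|P-P_{11}\|\le1$. The required regularity follows from Lemmas 3.2, 3.3 and 4.1.

At each point of the segment, some $N$ has $s_0=1$ and at most three have $s_0>0$. Given $G$ with $s_1>0$, the probability that $s_3=1$ is $1/24$. Hence $\mathbb Es\ge1/(96n_0)$. The factor $n_0$ thus cancels in Lemma 3.1, and it suffices to estimate expectations conditionally on one $N$ satisfying (4.2). Quantities defined only for admissible trials are counted as zero elsewhere.

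*The reservoir.* By (2.1) and Hölder's inequality for Schatten norms,
$$\|(\psi^p)^{\displaystyle\cdot}\|_F\le Cp\|\psi^{p-1}\|_F\le Cp\sqrt V\,\big(\nu(I_2)/V\big)^{1/2p}\le C\beta\sqrt V.$$
Also $\|(\psi^p)^{\displaystyle\cdot}\|\le C\beta$. Therefore $|\dot V|\le C\beta V$, and $M=V^{-1/2}\psi^p$ satisfies
$$\|M\|\le V^{-1/2},\qquad\|\dot M\|\le C\beta V^{-1/2},\qquad\|\dot M\|_F\le C\beta.$$
By §2(e) and (4.2),
$$\mathbb E\|\dot X\|^2\le C\beta^2,\qquad\mathbb E\|X^Tb\|^2\le4w^2,\qquad\mathbb E\|\dot X^Tb\|^2\le C\beta^2w^2.\tag{4.6}$$
Where $s_2>0$ we have $\|X^TX-I\|\le1/2$, and so
$$\|\dot\Phi\|\le C\|\dot X\|,\quad\|\Phi^Tb\|\le\sqrt2\|X^Tb\|,\quad\|\dot\Phi^Tb\|\le C\big(\|\dot X^Tb\|+\|\dot X\|\,\|X^Tb\|\big).\tag{4.7}$$

*The auxiliary coordinates.* In an eigenbasis of $H$, an entry of $\dot\chi$ or $\dot\chi_1$ vanishes unless one of its two eigenvalues lies in $I_3$. These matrices therefore have rank at most $2\nu(I_3)\le N$, and their norms are at most $C$. So $\gamma=1+\|G\dot\chi\|+\|G\dot\chi_1\|$ has $\mathbb E\gamma^2\le C$. Lemma 3.2 and (2.1) give
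$$\|\dot J\|\le C\gamma,\qquad\|\dot{\hat H}\|+\|\dot\Psi\|+\|\dot U\|+\|\dot P_{21}\|\le C\gamma/w.\tag{4.8}$$
Up to sign, $\dot{\hat P}=\frac1{2\pi}\int_{\mathbb R}(T-ir)^{-1}\dot T(T-ir)^{-1}dr$. By Lemma 4.1, this linear function of $\dot T$ is bounded in both the spectral and the Frobenius norm. Separating the contribution of $\dot Y$, and applying Lemma 3.3 conditionally on $G$, we obtain
$$\mathbb E\|\dot P_{22}\|_F\le C\,\mathbb E\big(\sqrt N\gamma/w+\|\dot Y\|_F\big)\le C\sqrt{N\log N}/w.$$
The vector $1_{\{s_2>0\}}\Phi^Tb$ has a rotation invariant law in $\mathbb R^{4N}$ and is independent of $(G,g,\ell)$. Consequently
$$\mathbb E\|\dot P_{22}\Phi^Tb\|\le\frac{Cw}{\sqrt N}\,\mathbb E\|\dot P_{22}\|_F\le C\sqrt{\log n}.\tag{4.9}$$

*Collecting terms.* Differentiating (4.5) gives
$$\|\dot y\|\le(\|\dot\Phi\|+\|\dot J\|)h+h_1+(\|\dot P_{21}\|+\|\dot\Phi\|)\|\Phi^Tb\|+2\|\dot\Phi^Tb\|+\|\dot P_{22}\Phi^Tb\|.$$
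The four factors of the score give $|\dot s|\le C(\beta+\|\dot X\|+\gamma/w)$. Both $(\mathbb Ed^2)^{1/2}$ and $\bar d$ are at most $C(h+w)$. By (4.6)–(4.9) and the Cauchy–Schwarz inequality, the integrand of Lemma 3.1, divided by $s_*$, is at most
$$C\big[(\beta+1/w)(h+w)+h_1+\sqrt{\log n}\big].$$
To this we must add $\|\dot P_{11}b\|$.

Finally, average over $t$. Since $\sin\alpha$ is supported on an interval of length $wl_0$, we have $\mathbb E_th^2\le Cw$. By (2.1), $\mathbb E_th_1^2$ and $\mathbb E_t\|\dot P_{11}b\|^2$ are at most $C/w$. Integration along the segment completes the proof. ∎

## 5. The General Case

Every symmetric matrix has either a gap or a suitable reservoir, and keeps it under small perturbations.

THEOREM 5.1. *There is a random cut, defined for all real symmetric $n\times n$ matrices, with constant $C\sqrt{\log2n}$, where $C$ is absolute.*

*Proof.* Put $q=2+\lceil\log n\rceil$. Divide $[2,3]$ into $2K$ equal disjoint cells. For each cell, let $I_3$ be its open middle third, and consider three constructions, each with its own domain.

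1. On $\{\nu(I_3)=0\}$, use $f(H)$, where $f$ is a smooth step from $0$ to $1$ inside $I_3$.
2. Use §4 with $I_1=[-\frac72,-\frac32]$, $I_2=(-4,-1)$, $w=1$, $p=2$, $\beta=2\sqrt q$.
3. Use §4 with $I_1=[-\frac{11}2,\frac12]$, $I_2=(-6,1)$, $w=1/q$, $p=q$, $\beta=2q$.

Add their mirror images $I-P(-H)$. This makes $12K$ constructions, with domains $\Omega_j$. By (2.1) and Theorem 4.3, each has constant $C\sqrt q$ on segments in its domain. The intervals come from a fixed finite list, so $C$ is absolute.

We claim that the open ball of radius $1/(6K)$ about any $H$ lies in some $\Omega_j$. By symmetry, assume $a=\nu([-3,-2])\ge\nu([2,3])$. Some cell then contains $a_0\le a/(2K)$ eigenvalues. By Weyl's inequality, every matrix in the ball has at most $a_0$ eigenvalues in the corresponding $I_3$.

If $a_0=0$, construction 1 applies. Otherwise $K(1+a_0)\le a$, and there are two cases.

- If $\nu([-5,0])\le q^2a$, construction 2 applies. Throughout the ball, its $I_1$ holds at least $a$ eigenvalues and its $I_2$ at most $q^2a$.
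- If $\nu([-5,0])>q^2a$, construction 3 applies. Its $I_1$ holds at least $q^2a$ eigenvalues, and $n^{1/2q}\le2$.

This proves the claim.

Give construction $j$ the score $\min(1,\operatorname{dist}(H,\Omega_j^c))$. Select a construction as in Lemma 3.1, proposing indices uniformly and independently of all other seeds. The scores are $1$-Lipschitz and their sum is at least $1/(6K)$. So $H$ and $H'$ select different constructions with probability at most $C\|H'-H\|$.

If $H'$ is close enough to $H$, the segment between them lies in every domain whose score at $H$ is positive. Hence the required inequality holds for all $H'$ near each $H$. By the triangle inequality along a segment, it holds for all pairs. ∎

We now show that the logarithm cannot be removed.

THEOREM 5.2. *Let a random cut have constant $L$ on the set $\|H\|\le6$, and let $n\ge7$. Then $L\ge c\sqrt{\log n}$. If its range is always spanned by eigenvectors of $H$, then $L\ge c\sqrt n$.*

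*Proof.* Let $k\ge1$ be the largest integer with $k+1+\sum_{j=0}^k4^j\le n$. Assign levels $\ell(v)\in\{0,\dots,k\}$ to the indices $v=1,\dots,n$. Level $j$ contains one *probe* $u_j$ and a set $S_j$ of $4^j$ other indices. Any remaining indices receive level $k$.

Take a Haar orthonormal basis $(e_v)$, independent of the seed, and put
$$H_\ell=\sum_v6\big(1-2\ell(v)/k\big)e_ve_v^T,\qquad P=P(H_\ell),\qquad P_{vu}=e_v^TPe_u.$$
Suppose that an assignment $\ell'$ differs from $\ell$ by at most one at each index, and put $P'=P(H_{\ell'})$. Then $\|H_{\ell'}-H_\ell\|\le12/k$. Taking for $b$ a Gaussian combination of the $e_{u_j}$, we obtain from §2(e)
$$\mathbb E\Big(\sum_j\|(P'-P)e_{u_j}\|^2\Big)^{1/2}\le\epsilon:=22L/\sqrt k.\tag{5.1}$$
We shall prove that $\epsilon\ge1/230$.

*Entries between probes and other indices.* For a set $S$ put $a(S)=(\sum_j\sum_{v\in S}P_{vu_j}^2)^{1/2}$. Let $a_0$ and $a_1$ be its values on the unions of the even and of the odd $S_j$. The rows of $P$ at level $k$ vanish.

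Fix a parity $i$, and let $S$ be the union of the $S_j$ of that parity with $j<k$. Divide each corresponding $S_{j+1}$ into four equal blocks. Let the permutation $\pi_r$ exchange every such $S_j$ with the $r$-th block of $S_{j+1}$.

Apply (5.1) to $\ell'=\ell\circ\pi_r$. Permuting the basis preserves its law, so
$$\mathbb Ea_i\le\mathbb Ea(\pi_rS)+\epsilon.$$
Since $\sum_ra(\pi_rS)^2\le a_{1-i}^2$, averaging over $r$ gives $\mathbb Ea_i\le\frac12\mathbb Ea_{1-i}+\epsilon$. Hence $\mathbb E(a_0+a_1)\le4\epsilon$.

*Entries between probes.* Put $a_2^2=\sum_{i\ne j}P_{u_iu_j}^2$. For a set $Q$ of levels, let $a_Q^2$ be the same sum restricted to $i\in Q$, $j\notin Q$. Exchanging each $u_i$, $i\in Q$, with an element of $S_i$ leaves $H_\ell$ unchanged. Therefore $\mathbb Ea_Q\le\mathbb E(a_0+a_1)$.

The average of $a_Q^2$ over all $Q$ is $a_2^2/4$, and $a_Q\le a_2$. So the average of $a_Q$ is at least $a_2/4$, and $\mathbb Ea_2\le16\epsilon$. Put $p_j=P_{u_ju_j}$. From $P^2=P$,
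$$\mathbb E\Big(\sum_jp_j(1-p_j)\Big)^{1/2}\le\mathbb E(a_0+a_1+a_2)\le20\epsilon.\tag{5.2}$$

*Neighbouring diagonal entries.* Fix a parity again, and obtain $\ell'$ by moving each probe $u_j$ of that parity, $j<k$, to level $j+1$. Rotating each pair $e_{u_j},e_{u_{j+1}}$ by $45^\circ$ leaves $H_{\ell'}$ unchanged. Hence the vectors $(p'_j-p'_{j+1})_j$ and $(2P'_{u_ju_{j+1}})_j$, indexed by that parity, have the same law.

Using (5.1) twice, the expected norm of $(p_j-p_{j+1})_j$ over that parity is at most $2(16\epsilon+\epsilon)+2\epsilon$. Adding the two parities,
$$\mathbb E\max_j|p_j-p_{j+1}|\le72\epsilon.\tag{5.3}$$

But $p_0=1$ and $p_k=0$. So either some $p_j$ lies in $[\frac14,\frac34]$, or two neighbours differ by more than $\frac12$. The random quantities in (5.2) and (5.3) therefore always have sum at least $2/5$. This gives $\epsilon\ge1/230$ and $L\ge c\sqrt{\log n}$.

For the last assertion, let $H$ be diagonal with entries equally spaced from $6$ to $-6$. Let $D$ have entries $1$ just above the diagonal, $-1$ just below it, and zeros elsewhere. Put $H'=e^{\tau D}He^{-\tau D}$. For small $\tau>0$, we have $\|H'-H\|\le25\tau/(n-1)$.

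A coordinate projector that is a cut of $H$ separates two consecutive indices, so its commutator with $D$ has Frobenius norm at least $\sqrt2$. Thus, for small $\tau$, any cuts of $H$ and $H'$ spanned by eigenvectors satisfy $\|P'-P\|_F\ge\tau$. A standard Gaussian $b$ now gives $\sqrt{2/\pi}\le25L\sqrt n/(n-1)$. ∎

## 6. Applications

(a) *Minimal Least Squares Solutions When the Rank Is Undetermined*

We prove the Theorem of §1. Let $R$ be an orthogonal projector that fixes the right singular vectors of $A$ with $\sigma\ge\rho+\eta$ and annihilates those with $\sigma\le\rho$. Put $B=(A^+)^TR$. Then $\tilde A=BB^+A$ is a truncation with row space $\mathscr R(R)$, and every truncation arises in this way. Since $\tilde A\,RA^+=\tilde AA^+=BB^+$,
$$\tilde A^+=RA^+,\qquad R=\tilde A^+A.\tag{6.1}$$

*Proof of (i).* Let $f_0$ be smooth, equal to $-6$ on $(-\infty,0]$ and to $6$ on $[1,\infty)$. Put $f(\sigma)=f_0((|\sigma|-\rho)/\eta)$. Let $k_0$ be smooth and odd, with $k_0(x)=1/x$ for $|x|\ge1$, and put $k(\sigma)=\rho^{-1}k_0(\sigma/\rho)$. In terms of the singular triplets of $A$, define
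$$H(A)=\sum f(\sigma_i)v_iv_i^T,\qquad F(A)=\sum k(\sigma_i)v_iu_i^T.$$
These are blocks of $f$ and $k$ applied to $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. By (2.1),
$$\|H(A')-H(A)\|\le\frac C\eta\|A'-A\|,\qquad\|F(A')-F(A)\|\le\frac C{\rho^2}\|A'-A\|,$$
and clearly $\|F(A)\|\le C/\rho$.

Take for $R$ the cut of $H(A)$ given by Theorem 5.1. By (6.1), $\tilde A^+=RF(A)$, so
$$\tilde A'^+b-\tilde A^+b=(R'-R)F(A)b+R'\big(F(A')-F(A)\big)b.$$
The vector $F(A)b$ does not depend on the seed. Theorem 5.1 and $\eta\le\rho$ therefore give (1.1) with $L=C\sqrt{\log2n}$.

*Proof of (ii) and (iii).* For $\|H\|\le6$, let $A$ be $\rho I+\eta(H+6I)/12$, completed by zero rows. An $L$-stable rule gives a random cut $R=\tilde A^+A$ of $H$, and
$$(R'-R)z=(\tilde A'^+-\tilde A^+)Az+\tilde A'^+(A'-A)z.$$
Since $\|A\|\le2\rho$, this cut has constant $(2L+1)/12$. This is at most $L/3$, because $L\ge1/2$. Theorem 5.2 now applies for $n\ge7$, and $L\ge1/2$ covers smaller $n$. ∎

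The result can be put in the relative form used in [13]. Let $x=\tilde A^+b$, and let $x_0$ be the truncated SVD solution that retains the singular values $\sigma\ge\rho+\eta$. Suppose $x_0\ne0$. By (6.1), $\|x\|\ge\|x_0\|$. So the rule in (i) satisfies, for each perturbation with $\|\Delta A\|\le\delta\|A\|$, whether or not it preserves rank,
$$\mathbb E\,\frac{\|x'-x\|}{\|x\|}\le C\sqrt{\log2n}\;\frac{\|A\|\,\|b\|}{\rho\,\eta\,\|x_0\|}\;\delta.$$

The change to the model is also nearly minimal. The residual $\|A-\tilde A\|$ is at most the largest singular value $\sigma_*$ of $A$ below $\rho+\eta$, taken as zero if there is none. Any projected model $\hat A=\hat B\hat B^+A$ with $\|\hat A^+\|\le1/(\rho+\eta)$ has rank at most the number of singular values $\sigma\ge\rho+\eta$. Hence $\|A-\hat A\|\ge\sigma_*$. Our model thus alters $A$ no more than the best projection, or column subset, that meets this stricter bound on the pseudoinverse.

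(b) *Variances of the Estimated Parameters*

Fix the seed, and suppose the entries of $b$ have uncorrelated errors of unit variance. For a unit vector $z$, the variance of $z^Tx$ is
$$\operatorname{var}_A(z)=z^T(\tilde A^T\tilde A)^+z=\|F(A)^TRz\|^2\le\rho^{-2}.$$
Theorem 5.1 applied to $z$, together with the bounds on $F$, gives
$$\mathbb E\,\big|\operatorname{var}_{A'}(z)-\operatorname{var}_A(z)\big|\le C\sqrt{\log2n}\;\frac{\|A'-A\|}{\rho^2\eta}.$$
So the same rule stabilizes each reported variance. The corresponding estimate in [13, (6.2)] requires full column rank.
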